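\documentclass[onecolumn, conference]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Generalization Bounds for Lipschitz-Bounded Neural State Observers Trained on a Single Noisy Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the generalization of Kazantzis-Kravaris/Luenberger (KKL) observers whose output map is a Lipschitz-bounded neural network trained on \emph{one noisy trajectory} of an unknown system. The gap between the root-mean-square training and generalization errors is bounded for all Lipschitz maps at once, and hence for trained networks of any size. For an exponentially mixing flow without equilibria and data of dimension $d\geq 3$, the gap is of order $\sigma+m^{-1/d}+\tau^{-1/(d-1)}$ up to logarithms, with a coefficient that is affine in the Lipschitz constant. Here $\sigma$ is the noise level, $m$ is the sample size, and $\tau$ is the duration of the trajectory. Under a regularity condition, each of the three terms is necessary. A denoising step is then shown to remove the noise floor. For Lipschitz outputs and a bi-Lipschitz KKL transformation, the resulting observer has an error of order $(\sigma^2/\tau)^{1/(d+1)}+\tau^{-1/(d-1)}$ up to logarithms, which is minimax optimal among all methods that return a Lipschitz-bounded output map.
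\end{abstract}

\section{Introduction}
Feedback control and monitoring of nonlinear processes need the states, whereas sensors provide only a few noisy outputs. A \emph{state observer} recovers the former from the latter. The KKL observer \cite{kazantzis, andrieu2006, brivadis}, which extends Luenberger's linear design \cite{luenberger}, passes the outputs through a stable linear time-invariant (LTI) filter. The filter states converge to a transformation $T(x)$ of the plant states, and a static map $S$, called the \emph{readout} below, converts them into estimates. Since $T$ and its inverse are rarely computable, $S$ is usually a neural network fitted to data \cite{ramos}.

Tang \cite{tang2024} proposed to bound the Lipschitz constant $L_S$ of this network, using the architecture of Wang and Manchester \cite{wang}. The main theorem of \cite{tang2024} relates the generalization loss $R_S$ to the empirical loss $\hat R_S$ on $m$ points of a trajectory. With confidence $1-\alpha$, it asserts that
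\begin{equation}\label{eq:tang}
R_S<\hat R_S+(L_SL_T+1)^2\left[D^2\sqrt{\frac{\ln(4/\alpha)}{2m}}+\frac{\sigma^2\|g\|_2^2}{1-\alpha/2}+\frac{(D+2\epsilon)\sigma\|g\|_2}{\sqrt{1-\alpha/2}}+(D+\epsilon)\epsilon\right],
\end{equation}
where $L_T$ is the Lipschitz constant of $T$, $D$ bounds the states, $\sigma$ is the noise level, $\|g\|_2$ is the $H_2$-norm of the filter, and $\epsilon$ bounds its transient. This result has three limitations. First, it rests on Hoeffding's inequality, which needs independent samples and a network chosen before the data are seen. Neither holds for a network trained on one trajectory. Second, $T$ need not be Lipschitz when the filter is slow. Third, the noise terms do not decrease as more data are collected.

Several guarantees for learned KKL observers have appeared since. Niazi et al.\ \cite{niazi} gave bounds for independent samples that grow with the pseudo-dimension of the network. Woelk, Morris, and Tang \cite{woelk} treated incrementally stable plants with inputs, using many trajectories. Tang \cite{tang2025} analyzed kernel-based observers, including those learned from one orbit, for noise-free data. Berin-Costain et al.\ \cite{berin} certified errors from model-based residuals, and Andrieu et al.\ \cite{andrieu2026} bounded the network size needed to represent a readout. Outside observer design, single-trajectory rates are known for stochastic dynamics \cite{ziemann, kachaiev}, and consistent forecasting is known for deterministic dynamics with decaying correlations \cite{steinwart}. To our knowledge, the correct order of the generalization error of a Lipschitz observer trained on a noisy deterministic trajectory has not been determined.

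Hence, this work replaces \eqref{eq:tang} by the following results.
\begin{itemize}
\item Theorem \ref{thm:main} bounds $|\sqrt{R_S}-\sqrt{\hat R_S}|$ for all Lipschitz readouts simultaneously, from one trajectory of an exponentially mixing flow or from independent samples. The bound involves neither the network size nor $L_T$. Theorem \ref{thm:sharp} shows that its order is sharp for regular systems without equilibria in dimension at least $3$.
\item Theorem \ref{thm:denoise} removes the noise floor by denoising the training outputs before they enter the filter. Theorem \ref{thm:minimax} gives a lower bound for all learning methods with Lipschitz-bounded readouts, and Corollary \ref{cor:minimax} deduces the minimax rate.
\end{itemize}

The proofs build on several known ideas. The comparison of measures over dyadic scales comes from the study of empirical Wasserstein distances \cite{boissard, weed}; we combine it with Hellinger distances to control root-mean-square errors directly. Bounds on the square root of a loss are known as optimistic rates \cite{srebro}, with sharp constants available for Gaussian covariates \cite{zhou}. The denoising step resembles regression calibration \cite{carroll}, and the minimax bound follows Assouad's method \cite{tsybakov}.

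\section{Preliminaries}
The plant is
\begin{equation}
\dot x=f(x),\quad y=h(x),\qquad x\in\R^n,\ y\in\R^{n_y},
\end{equation}
where $f$ and $h$ are smooth and unknown. Only a compact invariant set will matter, so after a cutoff we take $f$, $h$, and each of their derivatives to be bounded. We write $\Phi_t$ for the flow, $L\geq1$ for a Lipschitz constant of $f$, and $\mathcal L_f$ for the derivative along $f$.

\begin{assumption}[Stationarity]\label{as:stat}
The state $x(0)$ is drawn from a flow-invariant probability distribution $\F$ with compact support $\X$.
\end{assumption}
It follows that $\Phi_t(\X)=\X$ and $x(t)\sim\F$ for all $t\in\R$.

\subsection{KKL Observer}
The observer is $\dot z=Az+By$, $\hat x=S(z)$, with $z\in\R^{n_z}$ and $\|e^{At}\|\leq Me^{-\lambda t}$ for some $\lambda>0$ and all $t\geq0$. Let $g(t)=e^{At}B$ for $t\geq 0$ and $g(t)=0$ otherwise. We measure $g(t)$ in the Frobenius norm, so that its $L^2$-norm $\|g\|_2$ is the $H_2$-norm of the filter. The KKL transformation on $\X$ is
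\begin{equation}\label{eq:T}
T(x)=\int_0^\infty g(t)h(\Phi_{-t}x)\,dt .
\end{equation}
It is continuous, and $T(x(t))$ solves the filter equation. Unless stated, it is assumed to be neither injective nor Lipschitz. The ideal training pairs $\xi=(x,T(x))$ lie on the graph $\G$ of $T$ over $\X$. Their distribution under $\F$ is denoted by $\mu$.

\begin{definition}[Dimension]
A compact set has \emph{covering exponent} $d$ if, for some $C$ and all $r\in(0,1]$, it is covered by at most $Cr^{-d}$ balls of radius $r$. A measure is \emph{$d$-regular} if every ball of radius $r\leq1$ centered in its support has mass between $r^d/C$ and $Cr^d$.
\end{definition}
Any number above the upper box dimension is a covering exponent, and the support of a $d$-regular measure has covering exponent $d$. We fix covering exponents $d_0$ of $\X$ and $d$ of $\G$; they are compared in \S\ref{sec:poles}. We also put
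\[
\iota=1\ \text{ if $f$ has no zero in $\X$},\qquad \iota=0\ \text{ otherwise}.
\]
If $\iota=1$, then $\X$ contains an arc, so $d_0,d\geq\iota$ in all cases. Below, $C$ and $c$ are positive constants that may change from line to line. They depend on the plant, $\F$, the filter, and the chosen exponents, but not on the readout, the amount of data, the noise level, or the confidence.

Since $\frac{d}{dt}f(x(t))=Df(x(t))f(x(t))$, Gr\"onwall's inequality gives $\|f(x(t))-f(x(t'))\|\leq\frac12\|f(x(t'))\|$ for $|t-t'|\leq1/(3L)$. Therefore
\begin{equation}\label{eq:speed}
\|x(t)-x(t')\|\geq\tfrac12\|f(x(t'))\|\,|t-t'|,\qquad |t-t'|\leq 1/(3L).
\end{equation}
Splitting a unit time interval into pieces of this length, we see that every trajectory in $\X$ and every cube $Q\subset\R^n$ of side $r$ satisfy
\begin{equation}\label{eq:dwell}
\int_t^{t+1}\mathbf 1_Q(x(u))\,du\leq Cr^{\iota},\qquad t\in\R .
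\end{equation}
This estimate is the reason why one dimension drops out of the rates when there is no equilibrium.

\subsection{Lipschitz-Bounded Neural Networks}
A readout is any Lipschitz map $S:\R^{n_z}\to\R^n$, with Euclidean Lipschitz constant $L_S$. The networks of \cite{wang} satisfy $L_S\leq\gamma$ for a prescribed $\gamma$, whatever their weights, width, and depth. Our generalization bounds use no other property of the architecture.

Conversely, every $\gamma$-Lipschitz map is, on any compact set, a uniform limit of ReLU networks with $L_S\leq\gamma$. To see this, scale the map by a factor slightly below $1$, mollify it, interpolate it on a fine regular triangulation of a large cube, and precompose with the projection onto the cube. The result is $\gamma$-Lipschitz and piecewise affine with finitely many pieces, and every such map is a ReLU network \cite{arora}.

\section{Analysis of the Generalization Loss}\label{sec:analysis}
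The training data are collected as follows.

\begin{assumption}[Noisy measurements]\label{as:noise}
The filter starts from $z=0$ at a time $-t_0\leq0$ and obeys $dz=Az\,dt+B\,dY$. Here $dY=h(x)\,dt+\sigma\,dW$, and $W$ is a standard Wiener process independent of the state.
\end{assumption}
Thus $z=\bar z+v$, where $\bar z$ is the noise-free response and $v$ is a centered Gaussian process. For $t\geq0$,
\begin{equation}\label{eq:decomp}
\|\bar z(t)-T(x(t))\|\leq\epsilon:=Me^{-\lambda t_0}\max_\X\|T\|,\qquad \E\|v(t)\|^2\leq\sigma^2\|g\|_2^2 .
\end{equation}

\begin{assumption}[Sampling]\label{as:sample}
The sample $\{(x_i,z_i)\}_{i=1}^m$ is obtained in one of two ways.
\begin{itemize}
\item[(I)] It consists of the values at time $0$ of $m$ independent runs. In this case all terms containing $\tau$ below are omitted.
\item[(II)] It consists of the values of one run at $m$ instants, drawn uniformly from $[0,\tau]$, $\tau\geq3$, independently of each other and of the run. The flow mixes exponentially: for some $\beta>0$ and all Lipschitz $\varphi:\X\to\R$,
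\begin{equation}\label{eq:mix}
|\mathrm{Cov}(\varphi(x(0)),\varphi(x(t)))|\leq C(\|\varphi\|_\infty+L_\varphi)^2e^{-\beta t},\qquad t\geq0 .
\end{equation}
\end{itemize}
\end{assumption}
Scheme (I) is the one that Hoeffding's inequality presupposes, and scheme (II) is the one used in the experiments of \cite{tang2024}. As in that paper, the losses are
\begin{equation}
R_S=\int_\X\|S(T(x))-x\|^2\,d\F(x),\qquad \hat R_S=\frac1m\sum_{i=1}^m\|S(z_i)-x_i\|^2 .
\end{equation}

\begin{remark}
Stationarity alone, as assumed in \cite{tang2024}, is not enough for one trajectory. Take $n=1$, $f=0$, $\sigma=0$, $S\equiv0$, and $\F$ uniform on $\{0,1\}$. Then $R_S=1/2$, but $\hat R_S=0$ with probability $1/2$. This contradicts \eqref{eq:tang} when $\alpha<1/2$, $m$ is large, and $\epsilon$ is small.
\end{remark}

\subsection{Stability of Root-Mean-Square Errors}
For probability measures $\nu,\nu'$ on $\G$, write $\|\cdot\|_\nu$ for the $L^2(\nu)$-norm and define
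\begin{equation}
\D(\nu,\nu')=\sup\big\{\,\big|\|\ell\|_\nu-\|\ell\|_{\nu'}\big| \;:\; \ell:\G\to[0,\infty)\text{ is $1$-Lipschitz}\big\}.
\end{equation}
This quantity obeys the triangle inequality. Let $\hat\mu$ be the empirical measure of the points $(x_i,T(x_i))$, and let $V^2=\frac1m\sum_i\|v_i\|^2$, where $v_i$ is the noise in $z_i$. The function $\ell_S(x,z)=\|S(z)-x\|$ is $(1+L_S)$-Lipschitz and $\|\ell_S\|_\mu=\sqrt{R_S}$. By \eqref{eq:decomp} and Minkowski's inequality, $\|\ell_S\|_{\hat\mu}$ is within $L_S(V+\epsilon)$ of $\sqrt{\hat R_S}$. Hence, for every readout,
\begin{equation}\label{eq:basic}
\Big|\sqrt{R_S}-\sqrt{\hat R_S}\Big|\leq L_S(V+\epsilon)+(1+L_S)\,\D(\mu,\hat\mu).
\end{equation}

To bound $\D$, fix an origin in $\R^{n+n_z}$. Let $\mathcal P_0=\{\G\}$, and for $k\geq1$ let $\mathcal P_k$ be the partition of $\G$ by the half-open dyadic cubes of side $2^{-k}$. These partitions are nested, and $\mathcal P_k$ has at most $C2^{kd}$ cells, each of diameter at most $r_k=C2^{-k}$. Put
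\[
H_k^2=\sum_{Q\in\mathcal P_k}\Big(\sqrt{\nu(Q)}-\sqrt{\nu'(Q)}\Big)^2 .
\]
The Cauchy-Schwarz inequality gives $H_{k-1}\leq H_k$. Suppose that $\nu'(Q)=0$ for every cell with $\nu(Q)=0$. Let $\nu_k$ be the measure whose density $p_k$ with respect to $\nu$ equals $\nu'(Q)/\nu(Q)$ on each $Q\in\mathcal P_k$. Then $\nu_0=\nu$ and $\|\sqrt{p_k}-1\|_\nu=H_k$.

Let $\ell\geq0$ be $1$-Lipschitz, and let $\ell_k$ equal the infimum of $\ell$ on each cell of $\mathcal P_k$. Then $0\leq\ell^2-\ell_{k-1}^2\leq2r_{k-1}\ell$. Since $\nu_k$ and $\nu_{k-1}$ give the same mass to each cell of $\mathcal P_{k-1}$,
\begin{align*}
\big|\|\ell\|_{\nu_k}^2-\|\ell\|_{\nu_{k-1}}^2\big|
&=\Big|\int(\ell^2-\ell_{k-1}^2)(p_k-p_{k-1})\,d\nu\Big|\\
&\leq2r_{k-1}\int\ell\,(\sqrt{p_k}+\sqrt{p_{k-1}})\,|\sqrt{p_k}-\sqrt{p_{k-1}}|\,d\nu\\
&\leq2r_{k-1}\big(\|\ell\|_{\nu_k}+\|\ell\|_{\nu_{k-1}}\big)(H_k+H_{k-1}).
\end{align*}
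Cancelling the sum of the norms gives $|\|\ell\|_{\nu_k}-\|\ell\|_{\nu_{k-1}}|\leq4r_{k-1}H_k$, however large $\ell$ is. Finally, $\nu_K$ and $\nu'$ agree on $\mathcal P_K$, so both $\|\ell\|_{\nu_K}$ and $\|\ell\|_{\nu'}$ lie in $[\|\ell_K\|_{\nu'},\|\ell_K\|_{\nu'}+r_K]$. Summing over $k$ proves the following.

\begin{lemma}\label{lem:chain}
If $\nu'$ vanishes on the $\nu$-null cells, then $\D(\nu,\nu')\leq C\big(2^{-K}+\sum_{k=1}^K2^{-k}H_k\big)$ for every integer $K\geq0$.
\end{lemma}
In our applications $\nu'$ is random with mean $\nu$, so the condition holds almost surely. For $a\geq0$ and $u>0$, define
\[
\psi_a(u)=u^{-1/\max\{a,2\}}\quad(a\neq2),\qquad \psi_2(u)=u^{-1/2}\ln(e+u).
\]
If $K\geq0$ is the least integer with $2^K\geq u^{1/\max\{a,2\}}$, summing a geometric series gives
\begin{equation}\label{eq:sum}
2^{-K}+\sum_{k=1}^K2^{-k}\sqrt{2^{ka}/u}\leq C\psi_a(u).
\end{equation}

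\subsection{Effect of the Sample Size}
\begin{fact}[Agrawal \cite{agrawal}]
If $\hat p$ is the empirical distribution of $m$ independent draws from a distribution $p$ on $N$ points, then $\E\exp(tm\,\mathrm{KL}(\hat p\|p))\leq(1-t)^{-(N-1)}$ for $0\leq t<1$.
\end{fact}
Let $\hat\nu$ be the empirical measure of $m$ independent draws from any $\nu$ on $\G$, and let $\alpha\in(0,1)$. The squared Hellinger distance $H_k^2$ is at most the Kullback-Leibler divergence. Take $t=1/2$ and apply Markov's inequality with failure probability $2^{-k}\alpha/3$ at level $k$. With confidence $1-\alpha/3$,
\[
mH_k^2\leq C\big(2^{kd}+k+\ln(3/\alpha)\big)\quad\text{for all }k\geq1 .
\]
By Lemma \ref{lem:chain} and \eqref{eq:sum}, with the same confidence,
\begin{equation}\label{eq:iid}
\D(\nu,\hat\nu)\leq C\Big(\psi_d(m)+\sqrt{\ln(3/\alpha)/m}\Big).
\end{equation}
Integrating this tail bound also gives $\E\,\D(\nu,\hat\nu)^2\leq C\psi_d(m)^2$. The constants do not depend on $\nu$.

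\subsection{Effect of the Trajectory Length}
Consider scheme (II). Let $\xi(t)=(x(t),T(x(t)))$, and let $\mu_\tau=\frac1\tau\int_0^\tau\delta_{\xi(t)}\,dt$ be its occupation measure. We apply Lemma \ref{lem:chain} to $(\mu,\mu_\tau)$, drawing the origin of the grid uniformly from the unit cube, independently of the data. The quantity $\D(\mu,\mu_\tau)$ does not depend on this origin. We claim that
\begin{equation}\label{eq:Hk}
\E H_k^2\leq C\,2^{k(d-\iota)}\,\frac{\ln\tau}{\tau}\qquad\text{whenever }2\leq2^k\leq2\tau .
\end{equation}

Put $r=2^{-k}$. For each cube $Q$ of side $r$ that meets $\G$, let $\phi_Q(\xi)=\min\{1,\tau^2\dist(\xi,Q^c)\}$. This function is $\tau^2$-Lipschitz and $0\leq\phi_Q\leq\mathbf 1_Q$. A given point lies within $\tau^{-2}$ of a face of the random grid with probability at most $C\tau^{-2}/r\leq C/\tau$. Hence $\E\sum_Q(\mu(Q)-\mu(\phi_Q))\leq C/\tau$, and likewise for $\mu_\tau$. Since $(\sqrt a-\sqrt b)^2\leq|a-b|$, the triangle inequality yields
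\begin{equation}\label{eq:smooth}
\E H_k^2\leq\frac C\tau+3\,\E\sum_Q\Big(\sqrt{\mu(\phi_Q)}-\sqrt{\mu_\tau(\phi_Q)}\Big)^2 .
\end{equation}

Now fix the grid and $Q$. Write $p=\mu(\phi_Q)$ and $\hat p=\mu_\tau(\phi_Q)$, and let $\varrho(t)$ be the autocovariance of $\phi_Q(\xi(t))$. As $T$ may not be Lipschitz, we truncate the integral \eqref{eq:T} at a time $u$. The truncated map is within $Ce^{-\lambda u}$ of $T$ and is $Ce^{Lu}$-Lipschitz. So \eqref{eq:mix} gives
\[
|\varrho(t)|\leq C\tau^2e^{-\lambda u}+C\tau^4e^{2Lu-\beta t}.
\]
Choosing $u=\beta t/(4L)$, we get $|\varrho(t)|\leq C\tau^4e^{-ct}$. Thus $\int_{t_*}^\infty|\varrho|\,dt\leq\tau^{-2d-2}$ for some $t_*=C\ln\tau\geq1$. For shorter lags we use $\varrho(t)\leq\E[\phi_Q(\xi(0))\mathbf 1_Q(\xi(t))]$. By \eqref{eq:dwell}, applied to the projection of $Q$ on $\R^n$, the integral of this bound over $[0,t_*]$ is at most $Cp\,r^\iota t_*$. Therefore
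\[
\mathrm{Var}(\hat p)=\frac2\tau\int_0^\tau\Big(1-\frac t\tau\Big)\varrho(t)\,dt\leq Cp\,r^\iota\frac{\ln\tau}{\tau}+\tau^{-2d-2}.
\]
If $p=0$, then $\hat p=0$ almost surely. Otherwise,
\[
\E\big(\sqrt p-\sqrt{\hat p}\big)^2\leq\min\Big\{\frac{\mathrm{Var}(\hat p)}p,\,2p\Big\}\leq Cr^\iota\frac{\ln\tau}\tau+\sqrt2\,\tau^{-d-1}.
\]
There are at most $Cr^{-d}\leq C\tau^d$ cubes, so \eqref{eq:smooth} implies \eqref{eq:Hk}.

Choose $K$ as in \eqref{eq:sum} with $a=d-\iota$ and $u=\alpha\tau/\ln\tau$; then $2^K\leq2\tau$. By Minkowski's inequality and \eqref{eq:Hk}, the $L^2$-norm of $\sum_{k=1}^K2^{-k}H_k$ is at most $C\sqrt\alpha\sum_{k=1}^K2^{-k}\sqrt{2^{ka}/u}$. Chebyshev's inequality then gives, with confidence $1-\alpha/3$,
\begin{equation}\label{eq:traj}
\D(\mu,\mu_\tau)\leq C\psi_{d-\iota}(\alpha\tau/\ln\tau).
\end{equation}
The same computation with $u=\tau/\ln\tau$ gives $\E\,\D(\mu,\mu_\tau)^2\leq C\psi_{d-\iota}(\tau/\ln\tau)^2$.

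\subsection{A Uniform Generalization Bound}
In scheme (I), \eqref{eq:iid} applies with $\nu=\mu$. In scheme (II), it applies conditionally on the trajectory with $\nu=\mu_\tau$, and $\D(\mu,\hat\mu)\leq\D(\mu,\mu_\tau)+\D(\mu_\tau,\hat\mu)$. In particular,
\begin{equation}\label{eq:L2}
\big(\E\,\D(\mu,\hat\mu)^2\big)^{1/2}\leq C\big(\psi_d(m)+\psi_{d-\iota}(\tau/\ln\tau)\big).
\end{equation}
Given the sampling instants, $V$ is the norm of a centered Gaussian vector. The trace of its covariance, and hence the largest eigenvalue, is at most $\sigma^2\|g\|_2^2$. By Gaussian concentration, $V\leq\sigma\|g\|_2(1+\sqrt{2\ln(3/\alpha)})$ with confidence $1-\alpha/3$. Inserting this, \eqref{eq:iid}, and \eqref{eq:traj} into \eqref{eq:basic} proves the first main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:stat}--\ref{as:sample} hold and let $\alpha\in(0,1)$. With confidence $1-\alpha$, all Lipschitz readouts $S$ simultaneously satisfy
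\begin{equation}\label{eq:main}
\Big|\sqrt{R_S}-\sqrt{\hat R_S}\Big|\leq L_S\,\Delta_{\rm noise}+(1+L_S)\,\Delta_{\rm data},
\end{equation}
where
\begin{align*}
\Delta_{\rm noise}&=\sigma\|g\|_2\Big(1+\sqrt{2\ln(3/\alpha)}\Big)+\epsilon,\\
\Delta_{\rm data}&=C\bigg[\psi_d(m)+\sqrt{\frac{\ln(3/\alpha)}m}+\psi_{d-\iota}\Big(\frac{\alpha\tau}{\ln\tau}\Big)\bigg].
\end{align*}
\end{theorem}
The weights, the architecture, and the Lipschitz bound may therefore all be chosen after seeing the data. If $\delta$ denotes the right-hand side of \eqref{eq:main}, then
\[
R_S\leq\hat R_S+2\delta\sqrt{\hat R_S}+\delta^2 .
\]
The first-order terms are thus multiplied by the training error $\sqrt{\hat R_S}$, whereas \eqref{eq:tang} multiplies them by the worst-case error $(L_SL_T+1)D$.

\begin{remark}
Suppose that $S$ is fixed in advance and scheme (I) is used. The derivation of \eqref{eq:iid} then applies to the distribution of $\ell_S/(1+L_S)$, which lies in an interval no longer than the diameter of $\G$. So $d$ may be replaced by $1$, and the rate $m^{-1/2}$ of \eqref{eq:tang} is recovered in the sharper form above. For non-Gaussian white noise, Markov's inequality gives Theorem \ref{thm:main} with $\sqrt{3/\alpha}$ in place of $1+\sqrt{2\ln(3/\alpha)}$.
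\end{remark}

\subsection{Sharpness of the Bound}
We next show that the three main terms are needed for \emph{every} plant that satisfies the following condition.

\begin{assumption}[Regularity]\label{as:reg}
The pair $(A,B)$ is controllable and $t_0\geq1$. There is an $L_0$-Lipschitz readout $T^\dagger$ with $T^\dagger\circ T=\mathsf{id}$ on $\X$. The distribution of $T(x)$ is $d$-regular, with $1<d<n_z$.
\end{assumption}
Here $\G$ is a Lipschitz image of $Z=T(\X)$, so this $d$ is indeed a covering exponent of $\G$. Let $\gamma\geq2L_0$, put $b=\gamma-L_0\geq\gamma/2$, fix a unit vector $\mathbf e\in\R^n$, and define
\[
\Gamma=\sup_{L_S\leq\gamma}\Big(\sqrt{R_S}-\sqrt{\hat R_S}\Big).
\]

First consider $S_1(z)=T^\dagger(z)+b\,\mathbf e\min_i\|z-T(x_i)\|$. It is $\gamma$-Lipschitz and maps $T(x_i)$ to $x_i$, so $\sqrt{\hat R_{S_1}}\leq\gamma(V+\epsilon)$. For $r\leq1/2$, the $r$-neighborhood of the points $T(x_i)$ has mass at most $Cmr^d$ under the distribution of $T(x)$. In scheme (II) these points also lie on a curve of length at most $C\tau$, since $T(x(t))$ has bounded speed. The neighborhood is then covered by $C\tau/r$ balls of radius $2r$ centered in $Z$, and has mass at most $C\tau r^{d-1}$. For $r=c\max\{m^{-1/d},\tau^{-1/(d-1)}\}$ with $c$ small, one of these two bounds is below $3/4$. Hence $\sqrt{R_{S_1}}\geq br/2$, and
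\begin{equation}\label{eq:low1}
\E\Gamma\geq\gamma\,(r/4-\sigma\|g\|_2-\epsilon).
\end{equation}

Next, for $\sigma>0$ and $\kappa\in(0,1)$, consider the $\gamma$-Lipschitz readout
\[
S_2(z)=T^\dagger(z)+b\,\mathbf e\max\{0,\kappa\sigma-\dist(z,Z)\},
\]
for which $\sqrt{R_{S_2}}=b\kappa\sigma$. Let $I_i$ be the indicator of the event $\dist(T(x_i)+v_i,Z)<\kappa\sigma$. Then
\[
\|S_2(z_i)-x_i\|\leq\gamma\epsilon+L_0\|v_i\|+b\kappa\sigma I_i .
\]
Condition on the states and the sampling instants. By controllability and $t_0\geq1$, the density of $v_i$ is at most $C\sigma^{-n_z}$. Also, $\|v_i\|>3\sigma\|g\|_2$ with probability at most $1/9$. For $\sigma$ below a constant $\sigma_0$, regularity shows that the part of $Z$ within $(3\|g\|_2+1)\sigma$ of $T(x_i)$ is covered by $C\kappa^{-d}$ balls of radius $\kappa\sigma$. Its $\kappa\sigma$-neighborhood has volume at most $C\kappa^{n_z-d}\sigma^{n_z}$. Thus $\E I_i\leq1/9+C\kappa^{n_z-d}\leq1/4$ for a small fixed $\kappa$. Minkowski's and Jensen's inequalities give $\E\sqrt{\hat R_{S_2}}\leq\gamma\epsilon+L_0\sigma\|g\|_2+b\kappa\sigma/2$. If also $\gamma\geq8L_0\|g\|_2/\kappa$, then
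\begin{equation}\label{eq:low2}
\E\Gamma\geq\gamma\,(\kappa\sigma/8-\epsilon).
\end{equation}
A convex combination of \eqref{eq:low1} and \eqref{eq:low2}, with a small fixed weight on the former, gives the following. For $\sigma=0$, \eqref{eq:low1} alone suffices.

\begin{theorem}\label{thm:sharp}
Under Assumptions \ref{as:stat}--\ref{as:reg}, there are $c,\sigma_0,\gamma_0>0$ such that, for all $\sigma\leq\sigma_0$, $\gamma\geq\gamma_0$, $m$, and $\tau$,
\begin{equation}
\E\sup_{L_S\leq\gamma}\Big(\sqrt{R_S}-\sqrt{\hat R_S}\Big)\geq c\gamma\big(\sigma+m^{-1/d}+\tau^{-1/(d-1)}\big)-\gamma\epsilon .
\end{equation}
\end{theorem}
Apart from the transient $\epsilon$, this matches the upper bound given by \eqref{eq:basic} and \eqref{eq:L2} in all of $\gamma$, $\sigma$, $m$, and $\tau$. The match is up to constants in scheme (I) when $d>2$, and up to a power of $\ln\tau$ in scheme (II) when $d\geq3$ and $\iota=1$. In particular, sampling a short trajectory more densely cannot close the gap. The readout $S_1$ also shows that, for $d>4$, no bound of order $m^{-1/2}$ on $R_S-\hat R_S$ holds uniformly, even for independent noise-free data.

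\subsection{Effect of the Observer Poles}\label{sec:poles}
The filter affects the exponents above only through $d$. Call the poles \emph{fast} if $\Phi_{-t}$ is $Ce^{\lambda't}$-Lipschitz on $\X$ for some $\lambda'<\lambda$ and all $t\geq0$; for instance, $\lambda>L$ suffices. In that case \eqref{eq:T} shows that $L_T\leq CL_h$, with $C$ independent of $h$, so we may take $d=d_0$.

Slow filters can raise the dimension of chaotic data \cite{badii}. We bound the increase by a covering argument in the style of Douady and Oesterl\'e \cite{douady}. With $\varsigma_i$ denoting singular values, put
\[
\Omega(u)=\max_{x\in\X}\prod_{i=1}^n\max\{1,\varsigma_i(D\Phi_u(x))\},\qquad\Lambda=\liminf_{u\to\infty}\frac{\ln\Omega(u)}u .
\]
Fix $u>0$, and consider balls of a small radius $r$ centered in $\X$. The image of such a ball under $\Phi_u$ lies within $r$ of its linearized image. The part of the image in $\X$ is therefore covered by $C_n\Omega(u)$ such balls, where $C_n$ depends only on $n$. Iterating $k$ times, we assign to each $x\in\X$ one of at most $Cr^{-d_0}(C_n\Omega(u))^k$ sequences of balls containing $\Phi_{-ku}x,\dots,\Phi_{-u}x,x$. Two points with the same sequence have orbits within $2e^{Lu}r$ of each other on $[-ku,0]$. By \eqref{eq:T}, the corresponding points of $\G$ are within $C_u(r+e^{-\lambda ku})$. Taking $k=\lceil\ln(1/r)/(\lambda u)\rceil$ shows that $d_0+\ln(C_n\Omega(u))/(\lambda u)$ is a covering exponent of $\G$. Letting $u$ grow gives the second statement below.

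\begin{proposition}\label{prop:poles}
If the poles are fast, one may take $d=d_0$. For arbitrary stable poles, one may take any $d>d_0+\Lambda/\lambda$.
\end{proposition}

\section{Removal of the Noise Floor}\label{sec:denoise}
By Theorem \ref{thm:sharp}, every uniform bound based on $\hat R_S$ has a term of order $\sigma$. We now change the empirical loss so that this term vanishes as $\tau$ grows.

\begin{assumption}[Training record]\label{as:record}
Scheme (II) is used, and the whole record $(x(t),Y(t))$, $t\in J=[-t_0,\tau]$, is available for training. Moreover, $t_0\leq\tau$ and $\sigma^2\leq\tau$.
\end{assumption}
Fix an integer $s\geq1$, on which constants may now depend. Let $\|h\|_{C^s}$ be the largest supremum norm of the derivatives of $h$ of orders $0$ to $s$.

\subsection{Training on Denoised Outputs}
We regress the outputs on the states and filter the fitted values. For $\sigma>0$, divide $\R^n$ into cubes of side
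\[
r=(\sigma^2/\tau)^{1/(2s+d_0-\iota)} .
\]
For each cube $Q$ that meets $\X$, choose an orthonormal basis of the subspace of $L^2(J)$ formed by the functions $\pi(x(t))\mathbf 1_Q(x(t))$, where $\pi$ is a polynomial of degree less than $s$. Together these bases form an orthonormal family $\{e_j\}$ with at most $Cr^{-d_0}$ members. Define
\begin{equation}
\tilde y=\sum_je_j\int_Je_j\,dY,\qquad\tilde z=g*\tilde y,\qquad\tilde R_S=\frac1m\sum_{i=1}^m\|S(\tilde z(t_i))-x_i\|^2,
\end{equation}
where $t_i$ are the sampling instants and signals are extended by zero outside $J$. For $\sigma=0$, put $\tilde z=\bar z$. The computation is a linear least-squares fit and uses neither $f$ nor $h$.

Condition on the state trajectory. Let $y(t)=h(x(t))$, and let $P$ be the orthogonal projection onto the span of the $e_j$. Then
\[
\tilde z-\bar z=g*(Py-y)+\sigma\sum_j(g*e_j)N_j,
\]
where the $N_j=\int_Je_j\,dW$ are independent standard Gaussian vectors. Taylor's theorem on each cube gives $\|Py-y\|_{L^2}^2\leq C\tau r^{2s}$. By Young's inequality, the first term obeys the same bound.

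For the second term, let $e_j$ belong to the cube $Q$. The Cauchy-Schwarz inequality gives
\[
\|(g*e_j)(t)\|^2\leq\int_J\|g(t-u)\|\mathbf 1_Q(x(u))\,du\cdot\int_J\|g(t-u)\|\,e_j(u)^2\,du .
\]
The first factor is at most $Cr^\iota$, by \eqref{eq:dwell} and the exponential decay of $g$. Integrating in $t$ gives $\|g*e_j\|_{L^2}^2\leq Cr^\iota$. Since the $t_i$ are uniform on $[0,\tau]$, the quantity $\tilde V^2=\frac1m\sum_i\|\tilde z(t_i)-\bar z(t_i)\|^2$ satisfies
\begin{equation}
\E\tilde V^2\leq C\big(r^{2s}+\sigma^2r^{\iota-d_0}/\tau\big)\leq C(\sigma^2/\tau)^{2s/(2s+d_0-\iota)} .
\end{equation}
Inequality \eqref{eq:basic} holds with $(\tilde R_S,\tilde V)$ in place of $(\hat R_S,V)$. Taking $\tilde\Delta=\tilde V+\epsilon+\D(\mu,\hat\mu)$ and using \eqref{eq:L2} proves \eqref{eq:den} below. Applying \eqref{eq:den} to the trained readout and to each competitor then proves \eqref{eq:oracle}.

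\begin{theorem}\label{thm:denoise}
Let Assumptions \ref{as:stat}--\ref{as:sample} and \ref{as:record} hold, and put
\[
\rho=(\sigma^2/\tau)^{s/(2s+d_0-\iota)}+\psi_{d-\iota}(\tau/\ln\tau)+\psi_d(m)+\epsilon .
\]
There is a random variable $\tilde\Delta$ with $\E\tilde\Delta^2\leq C\rho^2$ such that all Lipschitz readouts satisfy
\begin{equation}\label{eq:den}
\Big|\sqrt{R_S}-\sqrt{\tilde R_S}\Big|\leq(1+L_S)\tilde\Delta .
\end{equation}
If $\mathcal S$ is any class of $\gamma$-Lipschitz readouts and $\hat S\in\mathcal S$ minimizes $\sqrt{\tilde R_S}$ over $\mathcal S$ to within $\tau^{-1/2}$, then
\begin{equation}\label{eq:oracle}
(\E R_{\hat S})^{1/2}\leq\inf_{S\in\mathcal S}\sqrt{R_S}+C(1+\gamma)\rho .
\end{equation}
The constant $C$ depends on $h$ only through $\|h\|_{C^s}$ and the covering constant of $\G$.
\end{theorem}
At any fixed noise level, $\rho\to0$ as $\tau$, $m$, and $t_0$ grow. The deployed observer keeps its usual structure. If it later runs with a noise level $\sigma'$, then by \eqref{eq:decomp} its root-mean-square error is at most $\sqrt{R_{\hat S}}+\gamma(\sigma'\|g\|_2+\epsilon)$.

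\subsection{Minimax Optimality}
We now ask whether any other method can do better. Fix $f$, $\F$, the filter, a nominal output $h_0$, and $\gamma,\eta>0$; constants may depend on all of these. Let $\mathcal H$ be the set of smooth outputs with $\|h-h_0\|_{C^s}\leq\eta$. A \emph{learner} is any possibly randomized rule that maps the training record to a $\gamma$-Lipschitz readout $\hat S$. It may know everything except $h$. The minimax error is
\[
\mathcal E=\inf_{\hat S}\sup_{h\in\mathcal H}(\E R_{\hat S})^{1/2},
\]
where both the record and the transformation in $R_{\hat S}$ are generated by $h$. Suppose that $\F$ is $d_0$-regular with $d_0>1$. We construct outputs that are hard to tell apart but require different readouts. They imitate a small time advance or delay inside each of many thin tubes of orbits.

\emph{Step 1: the tubes.} By \eqref{eq:mix} the flow is ergodic, so some $x_*\in\X$ has an orbit dense in $\X$. As $d_0>1$, this point is neither an equilibrium nor periodic. Put $v_0=\frac12\min_{|t|\leq1}\|f(\Phi_tx_*)\|>0$, and let $\vartheta\geq1$ be a constant to be fixed in Step 3. Take a small open disc $\Sigma$ centered at $x_*$ and orthogonal to $f(x_*)$. By the flow-box theorem, $\Psi(\zeta,t)=\Phi_t\zeta$ is a diffeomorphism from $\Sigma\times(-2\vartheta,2\vartheta)$ onto its image. After shrinking $\Sigma$, the derivatives of $\Psi$ and $\Psi^{-1}$ are bounded, and $\|f\|\geq v_0$ on $\Psi(\Sigma\times[-1,1])$.

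By invariance, $\F$ has the form $\F_\Sigma\otimes dt$ in these coordinates. Let $\Sigma'$ be the concentric disc of half the radius, and let $\mathbb B(\zeta,r)$ denote a ball in $\Sigma$. For $\zeta\in\Sigma'\cap\X$ and small $r$, the set $\Psi(\mathbb B(\zeta,r)\times(-r,r))$ lies between two balls about $\zeta$ with radii comparable to $r$. Hence $\F_\Sigma(\mathbb B(\zeta,r))$ is comparable to $r^{d_0-1}$. Take a maximal $4r$-separated set $\{\zeta_j\}$ in $\Sigma'\cap\X$, and define
\[
E_j=\X\cap\Psi\big(\mathbb B(\zeta_j,r)\times(-\tfrac12,\tfrac12)\big),\qquad U_j=\Psi\big(\mathbb B(\zeta_j,2r)\times(-2\vartheta,2\vartheta)\big).
\]
The balls $\mathbb B(\zeta_j,4r)$ cover $\Sigma'\cap\X$, which has positive $\F_\Sigma$-mass. Therefore
\begin{equation}\label{eq:mass}
\sum_j\F(E_j)\geq c,\qquad\F(U_j)\leq Cr^{d_0-1}.
\end{equation}

\emph{Step 2: the outputs.} Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and zero outside $(-\frac32,\frac32)$. For signs $\omega_j=\pm1$ and $a=c_1r^s$, define
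\[
w_\omega(\Psi(\zeta,t))=a\,\chi(t/\vartheta)\sum_j\omega_j\,\chi(\|\zeta-\zeta_j\|/r),\qquad h_\omega=h_0+w_\omega\,\mathcal L_fh_0,
\]
with $w_\omega=0$ outside the flow box. The summands have disjoint supports. So $|w_\omega|\leq a$, $|\mathcal L_fw_\omega|\leq\|\chi'\|_\infty a/\vartheta$, and $h_\omega\in\mathcal H$ if $c_1\in(0,1]$ is small enough given $\vartheta$ and $\eta$. A Taylor expansion along the orbit gives
\[
h_\omega(\Phi_{-t}x)-h_0(\Phi_{w_\omega(x)-t}\,x)=\big[w_\omega(\Phi_{-t}x)-w_\omega(x)\big]\mathcal L_fh_0(\Phi_{-t}x)+O(a^2).
\]
The right-hand side is $O(ta/\vartheta+a^2)$. Let $T_\omega$ and $T_0$ be the transformations for $h_\omega$ and $h_0$. Integrating against $g$ yields
\begin{equation}\label{eq:shift}
\|T_\omega(x)-T_0(\Phi_{w_\omega(x)}x)\|\leq C_1(a/\vartheta+a^2),\qquad x\in\X,
\end{equation}
where $C_1$ does not depend on $\vartheta$.

\emph{Step 3: an accurate readout reveals the signs.} Fix $\vartheta$ so that $\gamma C_1/\vartheta\leq v_0/8$. Let $r$ be small enough that $\gamma C_1a\leq v_0/8$ and $a\leq1/(6L)$. Given $\hat S$, let $\hat\omega_j$ be a sign that minimizes $\|\hat S\circ T_0-\Phi_{-a\hat\omega_j}\|_{L^2(E_j,\F)}$. By \eqref{eq:speed}, $\|\Phi_ax'-\Phi_{-a}x'\|\geq v_0a$ for $x'\in E_j$. The triangle inequality shows that $\hat\omega_j\neq\omega_j$ implies
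\[
\|\hat S\circ T_0-\Phi_{-a\omega_j}\|_{L^2(E_j,\F)}\geq\tfrac12v_0a\sqrt{\F(E_j)} .
\]
For $x'\in E_j$, the point $x=\Phi_{-a\omega_j}x'$ has $w_\omega(x)=a\omega_j$. So \eqref{eq:shift} gives $\|\hat S(T_\omega(x))-\hat S(T_0(x'))\|\leq v_0a/4$. The flow preserves $\F$, and the sets $\Phi_{-a\omega_j}E_j$ are disjoint. Hence, when the output is $h_\omega$,
\begin{equation}\label{eq:hamming}
R_{\hat S}\geq(v_0a/4)^2\sum_j\F(E_j)\,\mathbf 1[\hat\omega_j\neq\omega_j].
\end{equation}

\emph{Step 4: the record does not reveal the signs.} Let $\omega$ and $\omega'$ differ only at $j$, and let $\mathrm{TV}$ be the total variation distance between the laws of the two records. The state has the same law in both. For $\sigma>0$, the Cameron-Martin formula, Pinsker's inequality, and \eqref{eq:mass} give
\[
\mathrm{TV}^2\leq\frac1{4\sigma^2}\,\E\int_J\|(h_\omega-h_{\omega'})(x(t))\|^2\,dt\leq C\tau r^{2s+d_0-1}/\sigma^2 .
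\]
For any $\sigma\geq0$, records built from the same state and noise coincide unless the state meets the support of $w_\omega-w_{\omega'}$ during $J$. After such a visit, the state stays in $U_j$ for at least half a unit of time. Markov's inequality therefore gives
\[
\mathrm{TV}\leq2(|J|+1)\F(U_j)\leq C\tau r^{d_0-1}.
\]
Choose $r=c_2\max\{(\sigma^2/\tau)^{1/(2s+d_0-1)},\tau^{-1/(d_0-1)}\}$, which is at most $c_2$. For small $c_2$, the earlier requirements on $r$ hold, and one of the two estimates gives $\mathrm{TV}\leq1/2$. If the signs are drawn independently and uniformly, then $\mathbb P(\hat\omega_j\neq\omega_j)\geq(1-\frac12)/2=1/4$ for every $j$. By \eqref{eq:mass} and \eqref{eq:hamming}, some $\omega$ has $\E R_{\hat S}\geq ca^2$. We have proved the following.

\begin{theorem}\label{thm:minimax}
Let Assumptions \ref{as:stat}--\ref{as:sample} and \ref{as:record} hold, and let $\F$ be $d_0$-regular with $d_0>1$. Then
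\begin{equation}
\mathcal E\geq c\Big[(\sigma^2/\tau)^{s/(2s+d_0-1)}+\tau^{-s/(d_0-1)}\Big].
\end{equation}
\end{theorem}

To compare this with Theorem \ref{thm:denoise}, suppose that $\iota=1$, that the poles are fast, and that $T_0$ has an $L_0$-Lipschitz left inverse with $2L_0\leq\gamma$. By \S\ref{sec:poles} we may take $d=d_0$, with a covering constant that is uniform over $\mathcal H$. Since \eqref{eq:T} is linear in $h$, the difference $T-T_0$ is $C\eta$-Lipschitz for each $h\in\mathcal H$. For small $\eta$, it follows that $\|T(x)-T(x')\|\geq\|x-x'\|/(2L_0)$ on $\X$. By Kirszbraun's theorem, the inverse of $T$ extends to a $\gamma$-Lipschitz readout. So the infimum in \eqref{eq:oracle} is zero when $\mathcal S$ consists of all ReLU networks with $L_S\leq\gamma$.

With $t_0=\tau$ and $m=\lceil\tau^2\rceil$, the last two terms of $\rho$ are at most a constant times the second. Thus
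\[
\mathcal E\leq C\big[(\sigma^2/\tau)^{s/(2s+d-1)}+\psi_{d-1}(\tau/\ln\tau)\big].
\]
For fixed $\sigma>0$, the first term dominates if $s/(2s+d-1)<1/\max\{d-1,2\}$. This condition is equivalent to $(s-1)(d-1)<2s$.

\begin{corollary}\label{cor:minimax}
In addition to the hypotheses of Theorem \ref{thm:minimax}, suppose that $f$ has no zero in $\X$, the poles are fast, $T_0$ has a $(\gamma/2)$-Lipschitz left inverse, $\eta$ is small enough, and $t_0=\tau$. Write $d=d_0$.
\begin{itemize}
\item[(a)] If $s=1$ and $d\geq3$, then $\mathcal E$ is of order $(\sigma^2/\tau)^{1/(d+1)}+\tau^{-1/(d-1)}$, up to a factor $(\ln\tau)^{3/2}$, uniformly over $0\leq\sigma^2\leq\tau$.
\item[(b)] If $\sigma>0$ is fixed and $(s-1)(d-1)<2s$, then $\mathcal E$ is of exact order $\tau^{-s/(2s+d-1)}$ as $\tau\to\infty$. This covers all $d>1$ when $s=1$, and all $s$ when $d\leq3$.
\end{itemize}
In both cases the rate is attained by training a Lipschitz-bounded ReLU network on denoised outputs.
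\end{corollary}

\section{Case Study}
We check the hypotheses analytically on two systems.

Consider first the Lorenz system studied in \cite{tang2024}, which is a rescaling of the classical one. Its physical measure has exponentially decaying correlations for H\"older observables \cite{araujo}, so \eqref{eq:mix} holds. The attractor contains an equilibrium, so $\iota=0$. The filter used in \cite{tang2024} has only four states and a slowest pole at $-1$, and the usual sufficient conditions for an injective or Lipschitz $T$ do not cover it. Theorems \ref{thm:main} and \ref{thm:denoise} need neither property, and apply with $d$ from Proposition \ref{prop:poles} or with the ambient value $d=7$. If fast poles are used instead, we may take $d=d_0=3$. With $s=3$, Theorem \ref{thm:denoise} then holds with
\[
\rho\leq C\bigg[\Big(\frac{\sigma^2+\ln\tau}{\tau}\Big)^{1/3}+m^{-1/3}\bigg]+\epsilon .
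\]
We do not claim that this exponent is optimal for the Lorenz system.

Consider next the geodesic flow on the unit tangent bundle of a compact connected hyperbolic manifold of dimension $k\geq2$. Embed the bundle smoothly in $\R^n$ and extend the vector field. The flow has no equilibrium. Its Liouville measure is $d$-regular with $d=2k-1$, and has exponentially decaying correlations for H\"older observables \cite{liverani}. For an explicit instance, take $h_0(x)=x$ near $\X$, $A=-\lambda I$, and $B=\lambda I$, with $\lambda\geq3L$. The Lipschitz constant of $T_0-\mathsf{id}$ on $\X$ is at most
\[
\int_0^\infty\lambda e^{-\lambda t}(e^{Lt}-1)\,dt=\frac L{\lambda-L}\leq\frac12 .
\]
So $T_0$ is bi-Lipschitz and $n_z=n>d$, and both Theorem \ref{thm:sharp} and Corollary \ref{cor:minimax} apply. Partial measurements also give a bi-Lipschitz $T_0$ under Lipschitz differential observability and a suitable high-gain filter \cite{andrieu2014, andrieu2026}. For surfaces, where $d=3$, the minimax error at a fixed noise level is of exact order $\tau^{-s/(2s+2)}$ for every $s$.

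\section{Conclusions and Discussions}
This work bounds the generalization gap of a KKL observer uniformly over Lipschitz readouts, using one noisy trajectory. The bound separates the roles of the noise, the sample size, and the trajectory length, and its order is sharp for regular systems without equilibria in dimension at least $3$. Denoising the training outputs removes the noise floor and gives minimax optimal observers in the cases of Corollary \ref{cor:minimax}.

Some limitations remain. The constants depend on the unknown plant, and the trajectory term depends polynomially on $1/\alpha$. The lower bounds are not matched in the presence of equilibria, nor for the smoothness and dimension ranges left out above. The training error is assumed to be nearly minimized, and the approximation error of a specific architecture, such as that of \cite{wang}, stays in \eqref{eq:oracle} as the infimum term. Extensions to slowly mixing flows and to plants with inputs are left for future work.

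\end{document}
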